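# Correctness of a Risk-Averse Inexact Oracle: A Short Proof by Scenario Linearization

Claude

*Autonomous unpublished manuscript*

Moazeni and Collado proposed a scenario-clustering oracle for two-stage stochastic programs with finitely many scenarios and a coherent risk measure. Their main theorem states that, under two bounds on the clustering error, the oracle has the accuracy required by the inexact proximal bundle method. This paper derives that theorem, with the same constants, from two scenario-wise estimates and one chain of inequalities. The end terms of the chain give the subgradient guarantee, and its value at the query point gives both bounds on the objective estimate. Like the original proof, ours takes the dual multipliers to be nonnegative and applies the first error bound of each cluster at every feasible point. Examples show that neither convention can be dropped and that the constants cannot be reduced by a fixed factor.

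*Key words*: Risk-averse optimization, two-stage stochastic programming, inexact oracle, scenario clustering

## 1. Introduction

This paper revisits the accuracy of an oracle for risk-averse two-stage optimization. Let $\Omega$ be a finite set of scenarios with probabilities $p_\omega>0$. The problem of interest is

$$\min_{x\in\mathcal X}\ \varphi(x):=c^\top x+\rho\big(\mathcal Q(x,\cdot)\big), \tag{1}$$

where $\mathcal X\subseteq\mathbb R^n$, $\rho$ is a coherent risk measure, and $\mathcal Q(x,\omega)$ is the finite optimal cost of a second-stage problem. Such models arise in contingency planning, where rare disruptions call for many scenarios and each exact evaluation of $\varphi$ is expensive.

The proximal bundle method of Kiwiel (2006) tolerates errors in these evaluations. At a query point $x$, it needs a number $\widetilde\varphi_x$ and a vector $\widetilde g_x$ such that, for fixed $\epsilon_1,\epsilon_2\ge0$,

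$$\varphi(x)-\epsilon_1\le\widetilde\varphi_x\le\varphi(x)+\epsilon_2, \tag{2}$$

$$\varphi(z)\ge\varphi(x)+\langle\widetilde g_x,z-x\rangle-(\epsilon_1+\epsilon_2),\qquad\forall z\in\mathcal X. \tag{3}$$

For risk-neutral linear models, Oliveira et al. (2011) obtain such estimates by letting nearly collinear scenarios share a dual solution. Moazeni and Collado (2021) carry the construction over to coherent risk measures and establish (2)–(3) in their Theorem 4.1. Theirs is the closest earlier work, and we know of no later proof. It first bounds the scenario errors on both sides, treating cluster centers and other scenarios separately. It then makes three calculations with the risk envelope, one for each inequality in (2)–(3).

The ideas used below have precedents. Viewing an inexact oracle as an approximate linearization is standard (Kiwiel 2006, de Oliveira et al. 2014). Cuts from dual feasible points appear in Zakeri et al. (2000) and Guigues (2018, Proposition 2.1). Miller and Ruszczyński (2011) and Guigues (2016) combine scenario cuts through a risk envelope. The estimate (4) below is the usual step in proving that risk measures are Lipschitz (Föllmer and Schied 2004, Chapter 4). Our two scenario-wise estimates also occur, in other notation, within the proof of Moazeni and Collado. The simplification comes from applying $\rho$ directly to the linearized scenario costs, after which these two estimates suffice.

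The paper makes two contributions.

- We prove the theorem of Moazeni and Collado by a single chain of inequalities, under the hypotheses that their proof uses. There is no case distinction and no separate argument for (2).
- We show by examples that two conventions used in their proof are necessary, and that the error constants are sharp.

Section 2 collects the required facts on risk measures. Section 3 describes the oracle, states the theorem, and proves it. Section 4 contains the examples, and Section 5 concludes.

## 2. Coherent Risk Measures

A function $\rho:\mathbb R^\Omega\to\mathbb R$ is a *coherent risk measure* (Artzner et al. 1999) if it is convex, positively homogeneous, nondecreasing in the pointwise order, and satisfies $\rho(Z+a)=\rho(Z)+a$ for all constants $a$. The last two properties give

$$Z\le Z'+a\quad\Longrightarrow\quad\rho(Z)\le\rho(Z')+a. \tag{4}$$

Write $\mathbb E_\mu[Z]:=\sum_{\omega}p_\omega\mu_\omega Z(\omega)$. The *risk envelope* is $\mathfrak A_\rho:=\partial\rho(0)=\{\mu\mid \mathbb E_\mu[W]\le\rho(W)\text{ for all }W\}$. The oracle evaluates $\rho$ by the classical formula

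$$\rho(Z)=\max_{\mu\in\mathfrak A_\rho}\mathbb E_\mu[Z]. \tag{5}$$

For completeness, we recall the standard argument. A finite convex function has a subgradient $\mu$ at $Z$, so $\rho(W)\ge\rho(Z)+\mathbb E_\mu[W-Z]$ for all $W$. The choices $W=0$ and $W=2Z$ give $\mathbb E_\mu[Z]=\rho(Z)$. The subgradient inequality then says that $\mu\in\mathfrak A_\rho$.

## 3. The Risk-Averse Oracle and Its Correctness

We work in the setting of Moazeni and Collado (2021, Section 4). The second-stage cost has the dual form

$$\mathcal Q(x,\omega)=\max_{\pi\in\Pi(\omega)}\pi^\top\eta(x,\omega),\qquad \Pi(\omega)=\{\pi\in\mathbb R^\ell_+\mid c_i(\pi,\omega)\le0,\ i=1,\dots,l\}. \tag{6}$$

Each $c_i(\cdot,\omega)$ is convex. The map $\eta(\cdot,\omega)$ has convex differentiable components, and $\nabla\eta$ denotes its Jacobian. The multipliers are nonnegative because they belong to inequality constraints. The original proof invokes this sign to obtain its inequality (41).

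For a nonempty set $J\subseteq\Omega$, averaging the constraints over $J$ gives

$$\widehat\Pi_J:=\{\pi\in\mathbb R^\ell_+\mid \mathbb E[c_i(\pi,\omega)\mid\omega\in J]\le0,\ i=1,\dots,l\},\qquad \widehat{\mathcal Q}_J(z,\omega):=\sup_{\pi\in\widehat\Pi_J}\pi^\top\eta(z,\omega).$$

The oracle solves one averaged problem per cluster.

**Algorithm 1** Risk-averse inexact oracle (Moazeni and Collado 2021)

*Inputs:* $x\in\mathcal X$ and $\epsilon_{\cos}\in(0,1)$.

Step 1: *(Clusters)* Partition $\Omega$ into clusters $J$ with centers $\omega_J\in J$ by the rule in subsection 3.1.

Step 2: *(Multipliers)* For each cluster $J$, find a maximizer of $\pi^\top\eta(x,\omega_J)$ over $\widehat\Pi_J$. Call it $\widehat\pi_\omega$ for every $\omega\in J$.

Step 3: *(Scenario values)* Set $\mathcal Q^{\rm approx}(x,\omega):=\widehat\pi_\omega^\top\eta(x,\omega)$.

Step 4: *(Outputs)* Find a maximizer $\mu^*$ in (5) for $Z=\mathcal Q^{\rm approx}(x,\cdot)$, and return

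$$\widetilde\varphi_x:=c^\top x+\mathbb E_{\mu^*}\big[\mathcal Q^{\rm approx}(x,\cdot)\big],\qquad \widetilde g_x:=c+\sum_{\omega\in\Omega}p_\omega\mu^*_\omega\,\nabla\eta(x,\omega)^\top\widehat\pi_\omega. \tag{7}$$

Let $\mathcal C$ be the family of clusters that Step 1 can form at points of $\mathcal X$. For $z\in\mathcal X$ and $J\in\mathcal C$, let $\vartheta_J^z$, $\Gamma_J^z$, $\kappa_J^z$ be positive constants with $\vartheta^z_J\ge\max_{\omega\in J}\|\eta(z,\omega)\|$. The two assumptions of Moazeni and Collado are as follows.

[A] For every $z\in\mathcal X$, $J\in\mathcal C$, and $\omega\in J$,

$$|\mathcal Q(z,\omega)-\widehat{\mathcal Q}_J(z,\omega)|\le\Gamma_J^z\vartheta_J^z.$$

[B] For every $x\in\mathcal X$, every cluster $J$ formed in a call at $x$, and every $\omega\in J$,

$$|\widehat{\mathcal Q}_J(x,\omega)-\mathcal Q^{\rm approx}(x,\omega)|\le\kappa_J^x\vartheta_J^x.$$

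In [A], the point $z$ need not be the point at which $J$ was formed. The original proof applies [A] in this way in its inequality (38), and Example 4.1 shows that the theorem is false otherwise. The error level is

$$\epsilon^*:=\max_{z\in\mathcal X,\ J\in\mathcal C}\ (\Gamma_J^z+\kappa_J^z)\,\vartheta_J^z>0. \tag{8}$$

This definition, like the original one, presupposes constants for which the maximum exists. We use only that $\epsilon^*$ bounds the terms in (8).

**Theorem 3.1 (Moazeni and Collado 2021, Theorem 4.1)** *In problem (1), let $\mathcal X$ be nonempty and compact, let $\rho$ be coherent, and let the second stage have fixed and complete recourse with optimal value of the form (6). Assume* [A] *and* [B]*, with $\epsilon^*$ as in (8). Then, for every $x\in\mathcal X$ and $\epsilon_{\cos}\in(0,1)$, the outputs of Algorithm 1 satisfy (2) and (3) with $\epsilon_1=\epsilon_2=\epsilon^*$.*

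The proof, in subsection 3.3, does not depend on the next two subsections.

### 3.1. Clustering by Collinearity

The rule in Step 1 goes back to Oliveira et al. (2011). List the scenarios in any order, and take the first unassigned scenario as a center $\omega_J$. Its cluster consists of itself and every unassigned $\omega$ for which the cosine of the angle between $\eta(x,\omega)$ and $\eta(x,\omega_J)$ exceeds $1-\epsilon_{\cos}$. Repeat until all scenarios are assigned.

### 3.2. Linear Second-Stage Problems

We check that the assumptions, as stated above, cover linear recourse. Suppose that $\mathcal X$ is compact, that Step 2 returns vertices, and that

$$\mathcal Q(z,\omega)=\min\{q_\omega^\top y\mid Ry+\eta(z,\omega)\le0,\ y\ge0\} \tag{9}$$

is finite on $\mathcal X\times\Omega$. Duality gives (6) with $\Pi(\omega)=\{\pi\ge0\mid R^\top\pi\ge-q_\omega\}$. The set $\widehat\Pi_J$ has the same form, with $q_\omega$ replaced by its conditional mean over $J$.

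Each $\widehat\Pi_J$ is nonempty, since it contains the conditional mean of any points chosen from the sets $\Pi(\omega)$. Because (9) is feasible, weak duality makes $\widehat{\mathcal Q}_J(z,\omega)$ finite. It is therefore attained at a vertex of $\widehat\Pi_J\subseteq\mathbb R^\ell_+$.

Let $M>0$ bound the norms of the vertices of all these finitely many polyhedra, which include $\Pi(\omega)=\widehat\Pi_{\{\omega\}}$. Let $D>0$ bound $\|\eta\|$ on $\mathcal X\times\Omega$. Then $\mathcal Q$, $\widehat{\mathcal Q}_J$, and $\mathcal Q^{\rm approx}$ are at most $MD$ in absolute value. Hence [A] and [B] hold with $\vartheta^z_J=D$ and $\Gamma^z_J=\kappa^z_J=2M$, and the maximum in (8) exists.

### 3.3. Proof of Theorem 3.1

**Proof.** Fix a call at $x$, with its clusters, its multipliers $\widehat\pi_\omega$, and its $\mu^*$. Linearize the approximate cost of each scenario:

$$L_z(\omega):=\widehat\pi_\omega^\top\big[\eta(x,\omega)+\nabla\eta(x,\omega)(z-x)\big],\qquad z\in\mathcal X.$$

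Thus $L_x=\mathcal Q^{\rm approx}(x,\cdot)$ and $\widetilde\varphi_x=c^\top x+\rho(L_x)$. If $J$ is the cluster of $\omega$, then

$$L_z(\omega)\ \le\ \widehat\pi_\omega^\top\eta(z,\omega)\ \le\ \widehat{\mathcal Q}_J(z,\omega)\ \le\ \mathcal Q(z,\omega)+\epsilon^*. \tag{10}$$

These steps use, in order, the convexity of $\eta$ with $\widehat\pi_\omega\ge0$, the inclusion $\widehat\pi_\omega\in\widehat\Pi_J$, and [A]. Adding [A] and [B] at $x$ gives

$$\mathcal Q(x,\omega)\le L_x(\omega)+\epsilon^*. \tag{11}$$

Hence, for every $z\in\mathcal X$,

$$\begin{aligned}
\varphi(z)+\epsilon^*&\ \ge\ c^\top z+\rho(L_z) &&\text{by (10) and (4)}\\
&\ \ge\ c^\top z+\mathbb E_{\mu^*}[L_z] &&\text{since }\mu^*\in\mathfrak A_\rho\\
&\ =\ \widetilde\varphi_x+\langle\widetilde g_x,z-x\rangle &&\text{by (7)}\\
&\ \ge\ \varphi(x)-\epsilon^*+\langle\widetilde g_x,z-x\rangle &&\text{by (11) and (4).}
\end{aligned}$$

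The two ends of this chain give (3). At $z=x$, it gives $\varphi(x)+\epsilon^*\ge\widetilde\varphi_x\ge\varphi(x)-\epsilon^*$, which is (2). □

The same lines prove somewhat more under [A] and [B].

- Step 1 may use any clustering rule.
- Since (10) uses only [A], one may lower $\epsilon_2$ to $\sup_{z,J}\Gamma_J^z\vartheta_J^z$.
- Positive homogeneity of $\rho$ can be dropped if Step 4 returns $\widetilde\varphi_x=c^\top x+\rho(L_x)$ and computes $\widetilde g_x$ from a subgradient $\mu^*$ of $\rho$ at $L_x$. In the second line of the chain, $\mathbb E_{\mu^*}[L_z]$ is then replaced by $\rho(L_x)+\mathbb E_{\mu^*}[L_z-L_x]$.

## 4. Examples: Hypotheses and Error Constants

All three examples have two equally likely scenarios, $n=1$, and $c=0$. The first and third use (9) with $R=-I$. This recourse is fixed and complete, and $\Pi(\omega)=\{\pi\mid0\le\pi\le q_\omega\}$.

**Example 4.1 ([A] is needed away from the query point).** Let $\rho=\mathbb E$, $\mathcal X=[1,41]$, $\epsilon_{\cos}=0.2$, and

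$$q_1=(1,0),\quad q_2=(1,2),\quad\eta(z,1)=(1,z),\quad\eta(z,2)=(1,1).$$

Then $\mathcal Q(z,\cdot)=(1,3)$ and $\varphi\equiv2$. On $\mathcal X$, the cosine $(1+z)/\sqrt{2+2z^2}$ exceeds $0.8$ exactly when $z<7$. At such points the scenarios merge, $\widehat\Pi_\Omega=[0,1]^2$, and the multiplier is $(1,1)$ for either center. The errors in [A] are $z$ and $1$, and those in [B] vanish. For $z\ge7$, the clusters are singletons and their errors vanish.

If [A] were required only where a cluster is formed, we could therefore take $\Gamma\vartheta=7$ and $\kappa\vartheta=1$ throughout, so that $\epsilon^*=8$. But at $x=1$ the oracle returns $\widetilde g_x=1/2$. Inequality (3) at $z=41$ would read $2\ge2+20-16$, which is false.

**Example 4.2 (The sign of the multipliers is needed).** Suppose (6) allowed negative multipliers. Let $\rho=\mathbb E$, $\mathcal X=[0,10]$, $\eta(z,1)=e^{-z}$, and $\eta(z,2)=1$. Define $\Pi(\omega)$ by $\pm(\pi-b_\omega)\le0$, with $b_1=0$ and $b_2=-2$.

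Both scenario costs are constant, and $\varphi\equiv-1$. The scenarios always merge, with $\widehat\Pi_\Omega=\{-1\}$. Assumptions [A] and [B] hold with $\vartheta=\Gamma=\kappa=1$, so $\epsilon^*=2$. At $x=0$ the oracle returns $\widetilde g_x=1/2$, and (3) at $z=10$ would read $-1\ge-1+5-4$, which is false.

**Example 4.3 (The constants are sharp).** Let $\rho(Z)=\max\{Z(1),Z(2)\}$ and $\mathcal X=[\delta,1-\delta]$, where $0<\delta<1/2$. Take

$$q_1=0,\quad q_2=2,\quad\eta(z,1)=1,\quad\eta(z,2)=z.$$

The scenarios always merge, with $\widehat\Pi_\Omega=[0,1]$ and multiplier $1$. Thus $\mathcal Q(z,\cdot)=(0,2z)$ and $\widehat{\mathcal Q}_\Omega(z,\cdot)=\mathcal Q^{\rm approx}(z,\cdot)=(1,z)$. Assumptions [A] and [B] hold with $\vartheta=\Gamma=1$ and $\kappa=\delta$, so $\epsilon^*=1+\delta$.

Here $\varphi(x)=2x$ and $\widetilde\varphi_x=1$. At the two endpoints of $\mathcal X$, condition (2) forces $\epsilon_1,\epsilon_2\ge1-2\delta$. Letting $\delta\to0$ shows that neither constant in Theorem 3.1 can be replaced by $\lambda\epsilon^*$ for a fixed $\lambda<1$.

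## 5. Conclusion

Under (6), [A], and [B], the linearized cost of each scenario never exceeds the true cost by more than $\epsilon^*$. At the query point, it falls short of the true cost by at most $\epsilon^*$. A coherent risk measure preserves both comparisons, and this yields the value and subgradient guarantees together. To certify a different clustering rule or a different source of multipliers, it suffices to verify the same two comparisons, (10) and (11).
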